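# Mixing Time and Action Variation Determine the Cost of Planning in Large MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang *et al.* [2016] showed that the loss due to shallow planning is small when the optimal policy mixes quickly or when actions have little effect on transitions. We determine how much computation these two properties can save for *any* planner. Let $H$ be the effective horizon, $\tau$ the mixing time of an optimal policy, and $\delta$ the action variation. For $C_0/\delta\le\tau\le H$, where $C_0$ is an absolute constant, the optimal number of simulator calls that is independent of the number of states is

$$\exp\big(\tilde\Theta(\delta\sqrt{\tau H})\big).$$

For $\delta\tau\le1/8$, quasi-polynomially many calls suffice. In particular, fast mixing of a single unknown policy reduces the cost of planning from exponential in $H$ to exponential in $\sqrt H$, although the required depth of lookahead remains of order $H$. Our planner competes with every fast-mixing policy, optimal or not, and uses no features, metric or exploration policy.

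## 1 Introduction

A planner with a simulator can act near-optimally at a cost that does not depend on the number of states, but that cost is exponential in the horizon [Kearns *et al.*, 2002]. The usual remedy is to shorten the horizon. Jiang *et al.* [2016] identified structural parameters under which such *shallow planning* loses little, among them the mixing time of the optimal policy and the variation of the transition probabilities across actions.

Since the purpose of a shorter horizon is to save computation, their results raise a further question. How much computation does the structure permit us to save, and is a shorter horizon the right way to save it?

The question is delicate for mixing. If all policies mix quickly, value iteration converges quickly. An assumption on the optimal policy alone gives no such contraction. The planner does not know that policy, may never see a state twice, and must compare it with alternatives whose drawbacks appear only after a long delay.

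We answer the question for both parameters jointly, up to logarithmic factors in the exponent. Action variation $\delta$ multiplies the exponent by $\delta$. Mixing time $\tau$ replaces the horizon $H$ by the geometric mean $\sqrt{\tau H}$. The second saving cannot be obtained by limiting depth. Our planner looks far ahead, but nests only about $\delta\sqrt{\tau H}$ levels of simulation. A lower bound shows that the resulting exponent is optimal.

## 2 Planning Setting & Notation

An MDP is a tuple $\langle S,A,P,R,\gamma\rangle$ with finite $S$ and $A$, $|A|\ge2$, rewards $R(s,a)\in[0,1]$, and horizon $H=1/(1-\gamma)$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$ and value $V^\pi$, and $V^*$ is the optimal value.

We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$ and $\mathrm{sp}(f)=\max f-\min f$. Total variation distance, denoted $\mathrm{TV}$, is half the $\ell_1$ distance, so $|\nu f-\nu'f|\le \mathrm{TV}(\nu,\nu')\,\mathrm{sp}(f)$. Inequalities between functions are pointwise, logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy.

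A simulator call at $(s,a)$ returns $R(s,a)$ and an independent sample from $P(\cdot|s,a)$. A **planner** receives a state, makes calls, and outputs an action. Running it afresh at every step defines a policy $\hat\pi$, whose **loss** is $\|V^*-V^{\hat\pi}\|_\infty$. Its **cost** is a bound on the number of calls per action that holds for all sizes of $S$. The planner knows $A$, $\gamma$, and the bounds $\delta$ and $\tau$ defined below. Our planner queries only its input state and states returned by the simulator. Theorem 2 allows queries at arbitrary states.

For a target accuracy $\epsilon\in(0,1]$, put $\Lambda=|A|H/\epsilon$. A quantity is *polynomial* if it is at most $\Lambda^{O(1)}$. All implicit constants are absolute, and a tilde hides powers of $\log\Lambda$.

## 3 Parameters that Bound Cost

Without structure, sparse sampling has cost $\exp(\tilde O(H))$ [Kearns *et al.*, 2002]. A small value function variation does not improve on this for small constant $\epsilon$. A tree of depth about $H$ that hides one unit of reward at a leaf has $\mathrm{sp}(V^*)\le1$ and still requires exhaustive search. We therefore turn to two parameters of the transitions.

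**Definition 1** (Action variation). *An MDP has action variation at most $\delta\in(0,1]$ if $\mathrm{TV}(P(\cdot|s,a),P(\cdot|s,a'))\le\delta$ for all $s,a,a'$.*

**Definition 2** (Mixing). *For an integer $\tau\ge1$, a policy $\pi$ is $\tau$-mixing if $P^\pi$ has a stationary distribution $\mu$ with $\mathrm{TV}((P^\pi)^\tau(s,\cdot),\mu)\le1/4$ for all $s$.*

In the notation of Jiang *et al.* [2016], these conditions are $\delta_P\le2\delta$ and $T_\pi(1/2)\le\tau$. Every MDP satisfies the first with $\delta=1$. A $\tau$-mixing policy is also $\tau'$-mixing for every $\tau'\ge\tau$.

**Theorem 1** (Upper bound on cost). *For all $\delta,\tau,\gamma$ and $\epsilon\in(0,1]$ there is a planner of cost*

$$\exp\Big(O\Big(\big(1+\delta\sqrt{H\min\{\tau,H\}}\,\big)\log^3\Lambda\Big)\Big)$$

*such that, in every MDP with action variation at most $\delta$,*

$$V^{\hat\pi}\ge V^\pi-\epsilon\qquad\text{for every $\tau$-mixing policy }\pi .$$

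*If $\delta\tau\le1/8$, cost $\exp(O(\log^2\Lambda))$ suffices.*

In particular, the loss is at most $\epsilon$ if some optimal policy is $\tau$-mixing. Sections 4 and 5 contain the proof. Combining the theorem with a smaller discount factor removes the horizon altogether (Appendix A.3).

**Corollary 1.** *For every discount factor $\gamma_{\rm eval}<1$ and every $\eta\in(0,1]$, cost*

$$\exp\big(O\big((1+\delta\tau/\sqrt\eta)\log^3(|A|\tau/\eta)\big)\big)$$

*suffices to guarantee $(1-\gamma_{\rm eval})(V^\pi_{\gamma_{\rm eval}}-V^{\hat\pi}_{\gamma_{\rm eval}})\le\eta$ for every $\tau$-mixing $\pi$.*

For the same loss per step, shallow planning uses a horizon of order $\tau/\eta$, and sparse sampling is then exponential in $\tau/\eta$.

**Worst case tightness.** The exponent in Theorem 1 is optimal up to the logarithmic factor.

**Theorem 2** (Lower bound on cost). *There are constants $c_0>0$ and $C_0>1/c_0$ with the following property. If $C_0/\delta\le\tau\le H$, every planner of cost at most $|A|^{c_0\delta\sqrt{\tau H}}$ has loss at least $c_0\tau>1$ in some MDP that has action variation at most $\delta$ and in which every optimal policy is $\tau$-mixing.*

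The proof is in Section 6. Taking $H=c_0\tau/(2\eta)$ shows that the exponent in Corollary 1 is also optimal for small $\eta$ and $\delta\tau\ge C_0$. The two theorems reveal a transition as well: while $\delta\tau$ grows from $1/8$ to $C_0$, the logarithm of the optimal cost rises from polylogarithmic to $\tilde\Theta(\sqrt{\delta H})$.

Say that a planner has *depth* $t$ if every state it queries was obtained from its input state by at most $t$ successive calls. The next claim, proved in Appendix A.4, shows that mixing does not yield a square-root saving in depth.

**Claim 1.** *The conclusion of Theorem 2 also holds for every planner of depth at most $c_0\delta H$, whatever its finite cost.*

## 4 Action Variation

We first show that problems with horizon of order $1/\delta$ are easy. This will let us treat about $1/\delta$ time steps as one.

An *oracle* for a function $f$ is a randomized procedure that, at a given argument, returns a polynomially bounded number whose mean is the value of $f$. To *estimate* a quantity will mean to approximate it with any prescribed inverse-polynomial error and failure probability. By Hoeffding's inequality, polynomially many runs of an oracle estimate $f$. Conversely, clipping an estimator of a polynomially bounded $f$ gives an oracle for a function $\hat f$ that is uniformly close to $f$.

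The function $\hat f$ is deterministic, and later computations will be defined in terms of $\hat f$ itself. Consequently the required accuracy does not increase with the depth of nesting.

Given $\beta\in[0,\gamma]$, $\lambda\in[0,1]$ and $g:S\times A\to\mathbb R$, define

$$U^\sigma(s)=\mathbb E^\sigma_s\sum_{t\ge0}\beta^t\big(g(s_t,a_t)+\lambda\,\mathrm{Ent}(\sigma(\cdot|s_t))\big),\qquad U=\max_\sigma U^\sigma. \tag{1}$$

**Lemma 1.** *Suppose that $\mathrm{sp}((I-\beta P^\sigma)^{-1}f)\le\kappa\,\mathrm{sp}(f)$ for all $\sigma$ and $f$, where $\beta\delta\kappa\le1/2$. For any inverse-polynomial $\alpha$, with $\exp(O(\log^2\Lambda))$ simulator calls and runs of an oracle for $g$, one can estimate $U(s)$ and sample an action from a policy $\sigma$ satisfying $U^\sigma\ge U-\alpha$.*

The proof, in Appendix A.1, shows that each round of policy iteration halves the span of the error.

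**Proposition 1.** *If $\delta\tau\le1/8$ and some policy is $\tau$-mixing, then loss $\epsilon$ is attainable at cost $\exp(O(\log^2\Lambda))$.*

*Proof.* Let $\pi$ be $\tau$-mixing and let $\sigma$ be any policy. By stepwise coupling, $(P^\sigma)^\tau(s,\cdot)$ and $(P^\pi)^\tau(s,\cdot)$ are within total variation $\delta\tau\le1/8$; compare Corollary 4 of Jiang *et al.* [2016]. Any two rows of $(P^\sigma)^\tau$ are therefore within $3/4$. Hence $\mathrm{sp}((P^\sigma)^tf)\le(3/4)^{\lfloor t/\tau\rfloor}\mathrm{sp}(f)$. Apply Lemma 1 with $\beta=\gamma$, $\kappa=4\tau$, $g=R$ and $\lambda=0$. □

**Segments.** Suppose now that $\delta\ge1/H$, and put

$$b=\min\{1,2\delta\},\qquad\beta=1-b,\qquad h=bH,\qquad\bar\gamma=1-1/h .$$

Lemma 1 applies to this $\beta$ with $\kappa=1/b$. A *segment* is a run that ends after each step with probability $b$, independently of everything else. Under a policy $\sigma$ with reward vector $R^\sigma$, the expected reward of a segment and the kernel to its final state are

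$$\bar R^\sigma=(I-\beta P^\sigma)^{-1}R^\sigma,\qquad \bar P^\sigma=b(I-\beta P^\sigma)^{-1}P^\sigma .$$

Since $\gamma=\beta+b\bar\gamma$, we have $V^\sigma=\bar R^\sigma+\bar\gamma\bar P^\sigma V^\sigma$. Define the *backup* and the *defect* of a function $V$ by

$$\mathcal TV=\max_\sigma\,(\bar R^\sigma+\bar\gamma\bar P^\sigma V),\qquad \mathrm{def}(V)=\max_s\,(V(s)-\mathcal TV(s))_+ .$$

The backup is problem (1) with $g=R+b\bar\gamma PV$ and $\lambda=0$. It is a monotone $\bar\gamma$-contraction with fixed point $V^*$. The following properties are immediate from monotonicity and contraction.

**Fact 1.** *A backup does not increase the defect. The defect of a pointwise maximum is at most the largest defect of its terms. A perturbation of uniform size $\alpha$ increases the defect by at most $2\alpha$. If $V\le\bar R^\sigma+\bar\gamma\bar P^\sigma V+\alpha$, then $V^\sigma\ge V-h\alpha$.*

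Thus a function of small defect is, up to a small error, a value that we know how to attain.

## 5 Mixing Time

Until the final proof of this section, assume $2/\delta\le\tau\le H$. Put

$$w=b\sqrt{\tau H},\qquad\text{so that}\qquad 2\le b\tau\le w\le h,\qquad w^2=b\tau h .$$

Iterating backups requires about $h$ nested levels of simulation. A rollout of $w$ segments under a fixed rule requires only one more level than the rule does. We will therefore search for a rule that can keep a promised value for about $w$ segments.

Each failure of this search lowers a potential function, which permits only $\tilde O(w)$ failures in total. Each success improves our value bound on average over the stationary distribution of the mixing policy. Then $O(b\tau)$ backups spread the improvement to every state, shrinking the error by a factor $1-\Omega(w/h)$. The total number of levels is $\tilde O(w+b\tau h/w)=\tilde O(w)$.

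### 5.1 Promised Values

Fix a small $\Delta>0$, specified in Section 5.3. Let $Z$ be the set of multiples of $\Delta$ in $[0,H]$, and let $X=S\times Z$ and $N=|A||Z|$. In an augmented state $x=(s,z)$, we call $z$ the *promise*.

**Definition 3.** *A move $(\sigma,q)$ runs the policy $\sigma$ for one segment and, at the final state $s'$, draws a new promise $z'\sim q(\cdot|s')$. Let $p_{\sigma,q}(s)$ be the law of $(s',z')$, and let $T$ be the length of the segment. The payoff and entropy of the move are*

$$v_{\sigma,q}(s)=\bar R^\sigma(s)+\bar\gamma\,\mathbb E z',\qquad E_{\sigma,q}(s)=\mathbb E\Big[b\sum_{t<T}\mathrm{Ent}(\sigma(\cdot|s_t))+\mathrm{Ent}(q(\cdot|s'))\Big].$$

Since $\mathbb ET=1/b$, we have $v_{\sigma,q}\in[0,H]$ and $E_{\sigma,q}\in[0,\log N]$.

Given a weight function $W:X\to\mathbb R$ and a multiplier $y\in\mathbb R$, let

$$U_y=\max_{\sigma,q}\,\{p_{\sigma,q}W+y\,v_{\sigma,q}+E_{\sigma,q}\}. \tag{2}$$

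Maximizing first over $q$ and then over $\sigma$ gives

$$\omega_y(s')=\log\sum_{z'}e^{W(s',z')+y\bar\gamma z'},\qquad U_y(s)=b\log\sum_a\exp\frac{yR(s,a)+P(\beta U_y+b\omega_y)(s,a)}{b}. \tag{3}$$

The maximizers $q_y$ and $\sigma_y$ are proportional to the summands in these two sums. Thus $U_y$ is problem (1) with $\lambda=b$ and $g=yR+bP\omega_y$. By (2), $U_y(s)$ is convex in $y$ with subgradient $v_{\sigma_y,q_y}(s)$. This subgradient is continuous in $y$, so it is the derivative.

For $x=(s,z)$, define

$$F_W(x)=\min_y\,\{U_y(s)-yz+\Delta^2y^2/2\}, \tag{4}$$

and let $y(x)$ be the unique minimizer. The *rule of $W$* makes the move $(\sigma_{y(x)},q_{y(x)})$ at $x$. Write $p$ for the resulting Markov kernel on $X$, and $\mathrm{err}(x)$ for the payoff of this move minus $z$. The first-order condition in (4) is

$$\mathrm{err}(x)=-\Delta^2y(x). \tag{5}$$

**Lemma 2.** *For every $x=(s,z)$, every move $(\sigma,q)$, and every $f:X\to\mathbb R$:*

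1. $F_W(x)\le pW(x)+\log N-\mathrm{err}(x)^2/(2\Delta^2)$.
2. $F_W(x)\ge p_{\sigma,q}W(s)-(v_{\sigma,q}(s)-z)^2/(2\Delta^2)$.
3. $F_{W+f}(x)\le F_W(x)+\log\,(pe^f)(x)$.

*Proof.* For part 1, substitute (2) and (5) into (4). For part 2, use the given move in (2), drop its entropy, and minimize over $y$.

For part 3 we use the following result of Cohen *et al.* [1993]: applying a stochastic matrix whose rows are pairwise within total variation $\delta$ multiplies the KL divergence between any two distributions by at most $\delta$.

Fix $y=y(x)$ and let $(\sigma,q)=(\sigma_y,q_y)$ be the maximizers for $W$. Define functions on $S$ by

$$\phi=\log(p_{\sigma,q}e^f),\qquad \psi(s')=\log\sum_{z'}q(z'|s')e^{f(s',z')},\qquad u=\log(\beta e^\phi+be^\psi).$$

Concavity of the logarithm gives $u\ge\beta\phi+b\psi$. Conditioning on the first step of the segment gives $e^\phi=P^\sigma e^u$.

Replacing $W$ by $W+f$ replaces $\omega_y$ by $\omega_y+\psi$. Substitute $U_y+\phi$ into the right side of the resulting equation (3), at an arbitrary state $s_1$. Write $P_\nu=\sum_a\nu(a)P(\cdot|s_1,a)$ and $\nu_0=\sigma(\cdot|s_1)$. The result is $U_y(s_1)$ plus

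$$
\begin{aligned}
b\log\sum_a\nu_0(a)\,e^{P(\beta\phi+b\psi)(s_1,a)/b}
&\le\max_\nu\{P_\nu u-b\,\mathrm{KL}(\nu\|\nu_0)\}\\
&\le\max_\nu\{P_\nu u-\mathrm{KL}(P_\nu\|P_{\nu_0})\}\\
&\le\log P_{\nu_0}e^u=\phi(s_1).
\end{aligned}
$$

The first and last inequalities use the Gibbs variational formula. The middle one uses the cited result and $b\ge\delta$.

The right side of (3) is a monotone contraction, so its fixed point for $W+f$ is at most $U_y+\phi$. Using this $y$ in (4) proves part 3. □

### 5.2 Extending a Value Bound

Let $V:S\to\mathbb R$ be a current value bound, and let $\ell>0$ be a guess of its error. Given $(V,W,\ell)$, define on $X$

$$\xi(s,z)=(z-\ell-V(s))_+,\qquad c=|\mathrm{err}|+p\xi,\qquad\chi=(1-4hc/\epsilon)_+ .$$

Here $\xi$ is the part of a promise that $V+\ell$ does not cover. The function $c$ is small when the next move keeps the present promise and makes a new one that is nearly covered. Let $d:X\to[0,1]$ be the unique solution of

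$$d=\chi\cdot\Big(\frac1w+\Big(1-\frac1w\Big)pd\Big). \tag{6}$$

Equivalently, $d(x)$ is the success probability of the following experiment. At $x$, fail with probability $1-\chi(x)$. Otherwise, succeed with probability $1/w$. If neither happens, move according to $p$ and repeat.

**Definition 4.** *With $\Gamma=\ell w/(2h)$, the extension of $V$ is*

$$V^+(s)=\max\Big\{V(s),\ \max_{z\in Z}\big[z-\ell-\xi(s,z)+\Gamma d(s,z)\big]\Big\}.$$

The extension is safe for every $W$, even if the guess $\ell$ is wrong.

**Lemma 3.** *If $\ell\ge\epsilon/2$, then $\mathrm{def}(V^+)\le\mathrm{def}(V)$.*

*Proof.* Let $u(s,z)$ be the expression in square brackets, and fix $x=(s,z)$. If $\chi(x)=0$, then $d(x)=0$ and $u(x)\le V(s)$.

If $\chi(x)>0$, then $c(x)<\epsilon/(4h)\le\ell/(2h)$. Let $\sigma=\sigma_{y(x)}$. Since $V^+(s')\ge u(s',z')$ for all $(s',z')$,

$$
\begin{aligned}
\mathcal TV^+(s)&\ge\bar R^\sigma(s)+\bar\gamma\,pu(x)\\
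&=z+\mathrm{err}(x)-\bar\gamma\ell-\bar\gamma\,p\xi(x)+\bar\gamma\Gamma\,pd(x)\\
&\ge z-\ell+\ell/h-c(x)+\bar\gamma\Gamma\,pd(x)\\
&\ge z-\ell+\Gamma\big(1/w+(1-1/w)\,pd(x)\big)\ \ge\ u(x).
\end{aligned}
$$

The last line uses $\ell/(2h)=\Gamma/w$ and $\bar\gamma\ge1-1/w$. Thus $V^+\le\max\{V,\mathcal TV^+\}$. Finally, $V\le\mathcal TV+\mathrm{def}(V)\le\mathcal TV^++\mathrm{def}(V)$. □

### 5.3 The Planner

Let $k$ be the least integer with $H(1-w/(32h))^k\le\epsilon/2$, and put

$$n=\lceil8b\tau\rceil,\qquad J=\lfloor4w(\log N+1)\rfloor+1,\qquad D=J+k(n+2).$$

Since $k=O((h/w)\log\Lambda)$ and $b\tau h=w^2$, we have $D=O(w\log(\Lambda/\Delta))$. Choose $\Delta=\Lambda^{-C}$, with an absolute constant $C$ large enough that

$$256\,Dh^2\Delta\le\epsilon. \tag{7}$$

Then $D=O(\delta\sqrt{\tau H}\log\Lambda)$.

Start from $V=0$, $W=0$ and $\ell=H$. There are two operations, in which $\xi$ and $d$ always refer to the current $(V,W,\ell)$.

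* **Tilt.** Set $W\leftarrow W+\log(1+d)$.
* **Advance.** Perform these steps in order:
  1. Set $V\leftarrow V^+$.
  2. Repeat $V\leftarrow\mathcal TV$ a total of $n$ times.
  3. Set $\ell\leftarrow(1-w/(32h))\,\ell$.
  4. Set $W\leftarrow W-\xi/\Delta$.

A *schedule* is a sequence of $k$ advances and at most $J$ tilts. There are at most $2^D$ schedules, and each makes at most $D$ assignments to $V$ or $W$.

Functions are stored as oracles. Each assignment stores a function within $\Delta$, uniformly, of its right side, where the right side is defined exactly from the previously stored functions.

Every extension is made with $\ell>\epsilon/2$. Fact 1 and Lemma 3 therefore give, throughout every schedule,

$$\mathrm{def}(V)\le2D\Delta. \tag{8}$$

**Lemma 4.** *Each assignment can be implemented so that one run of the new oracle uses $\exp(O(\log^2\Lambda))$ simulator calls and runs of the previous oracles.*

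The proof is in Appendix A.2.

The planner builds an oracle for a function $\hat V$ within $\Delta$ of the pointwise maximum of the final $V$ over all schedules. Using Lemma 1, it samples an action from a policy $\hat\pi$ with

$$\bar R^{\hat\pi}+\bar\gamma\bar P^{\hat\pi}\hat V\ge\mathcal T\hat V-\Delta. \tag{9}$$

### 5.4 Some Schedule Succeeds

**Lemma 5.** *For every $\tau$-mixing policy $\pi$, some schedule ends with $V\ge V^\pi-\epsilon/2$.*

*Proof.* Let $z^\pi(s)$ be $V^\pi(s)$ rounded down to $Z$, and let $G=\{(s,z^\pi(s)):s\in S\}$. Regard the stationary distribution $\mu$ of $\pi$ also as a distribution on $G$.

Let $p_\pi$ be the kernel of the move that runs $\pi$ and then promises $z^\pi(s')$. It maps into $G$ and preserves $\mu$. On $G$, both its payoff and the current promise lie in $[V^\pi(s)-\Delta,V^\pi(s)]$. Lemma 2(2) therefore gives, for every $W$,

$$F_W\ge p_\pi W-1/2\quad\text{on }G. \tag{10}$$

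Construct a schedule as follows: advance if $\mu d\ge1/2$, and tilt otherwise. Stop after $k$ advances or $J$ tilts, whichever comes first. We show that the invariant

$$V\ge V^\pi-\ell \tag{11}$$

holds between operations, and that the limit of $J$ tilts is never reached. Together these prove the lemma.

*Step 1: advances preserve the invariant.* It holds initially and is unaffected by tilts. It implies $\xi=0$ on $G$.

Consider an advance. Write $d_G(s)=d(s,z^\pi(s))$, with $d$, $\ell$ and $\Gamma$ taken at the start of the advance. After the extension,

$$V^\pi-V\le\ell+2\Delta-\Gamma d_G .$$

The right side is nonnegative, since $\Gamma\le\ell/2$. Also $V^\pi-\mathcal TV\le\bar\gamma\bar P^\pi(V^\pi-V)$ for every $V$. After the $n$ backups we therefore have

$$V^\pi-V\le\ell+(n+2)\Delta-\Gamma(\bar P^\pi)^nd_G .$$

By Markov's inequality, the probability that $n$ segments end within $\tau$ steps is at most $b\tau/n\le1/8$. Hence every row of $(\bar P^\pi)^n$ is within total variation $1/4+1/8$ of $\mu$. Since $\mu d\ge1/2$, it follows that $(\bar P^\pi)^nd_G\ge1/8$ everywhere.

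Now $\Gamma/8=\ell w/(16h)$, while (7) and $\ell>\epsilon/2$ give $(n+2)\Delta\le\ell w/(32h)$. This proves (11) with the new $\ell$.

*Step 2: $\chi$ is close to one on $G$.* Between operations,

$$W\le D-\xi/\Delta\ \text{ on }X,\qquad W\ge-D\Delta\ge-1/2\ \text{ on }G .$$

For the first bound, no assignment raises $W$ by more than $1$, and the latest advance subtracted the current $\xi/\Delta$. Before the first advance, $\xi=0$. For the second bound, tilts add nonnegative functions, and every subtracted penalty vanishes on $G$ by Step 1. Only the approximation errors can lower $W$ there.

Combining these bounds with (10) and Lemma 2(1) gives, on $G$,

$$-1\le F_W\le D-\frac{p\xi}{\Delta}+\log N-\frac{\mathrm{err}^2}{2\Delta^2}.$$

Since $|t|\le t^2/2+1/2$, we obtain $c/\Delta\le D+\log N+3/2\le2D$. By (7), $\chi\ge1-1/(8w)$ on $G$. The bracket in (6) is at most $1$, so $d\ge7/(8w)+(1-1/w)pd$ there. Equivalently,

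$$pd-d\le\frac{d-7/8}{w-1}\quad\text{on }G. \tag{12}$$

*Step 3: there are fewer than $J$ tilts.* Consider the potential

$$\Psi(W)=\mu(F_W-W).$$

Lemma 2(1) gives $\Psi(0)\le\log N$. Equation (10) and $\mu p_\pi=\mu$ give $\Psi(W)\ge-1/2$ for every $W$. By Lemma 2(3),

$$\Psi(W+f)-\Psi(W)\le\mu(\log pe^f-f). \tag{13}$$

Thus an approximation error of size $\Delta$ raises $\Psi$ by at most $2\Delta$. The penalty $f=-\xi/\Delta$ does not raise $\Psi$, because $f\le0$ everywhere and $f=0$ on $G$.

For a tilt, $f=\log(1+d)$. By (12), the right side of (13) is then

$$\mu\Big(\log\frac{1+pd}{1+d}\Big)\le\mu\Big(\frac{pd-d}{1+d}\Big)\le\frac1{w-1}\,\mu\Big(\frac{d-7/8}{1+d}\Big)\le-\frac1{4w}.$$

The last step is Jensen's inequality. The function $t\mapsto(t-7/8)/(1+t)$ is concave and increasing, it equals $-1/4$ at $t=1/2$, and $\mu d<1/2$ whenever we tilt.

After $J$ tilts we would have $\Psi\le\log N-J/(4w)+2D\Delta<-1/2$, which is impossible. □

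*Proof of Theorem 1.* If $\delta\tau\le1/8$, use Proposition 1. Otherwise replace $\tau$ by $\max\{\tau,\lceil2/\delta\rceil\}$, which increases it by a factor of at most $16$.

Suppose that now $\tau\le H$, and use the planner of Section 5.3. By (8) and Fact 1, $\mathrm{def}(\hat V)\le2(D+1)\Delta$. By (9), Fact 1, Lemma 5 and (7), every $\tau$-mixing $\pi$ satisfies

$$V^{\hat\pi}\ge\hat V-h(2D+3)\Delta\ge V^\pi-\epsilon/2-\Delta-h(2D+3)\Delta\ge V^\pi-\epsilon .$$

By Lemma 4, the cost is at most $2^D\exp(O(D\log^2\Lambda))$, which is the claimed bound.

If instead $\tau>H$, replace $\delta$ by $\max\{\delta,1/H\}$. Obtain $\hat V$ from $0$ by $D=\lceil h\log(2H/\epsilon)\rceil$ approximate backups, with inverse-polynomial $\Delta$ satisfying (7). Then $\hat V\ge V^*-\epsilon/2-D\Delta$ and $\mathrm{def}(\hat V)\le2D\Delta$, so the policy (9) has loss at most $\epsilon$. Here $D=O((1+\delta H)\log\Lambda)$ for the original $\delta$, and the claimed cost follows again. □

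## 6 Worst Case Tightness

We prove Theorem 2 with an MDP containing a hidden level that can decline through $K$ stages. Each stage lasts about $K$ mixing times, so about $\sqrt{H/\tau}$ stages fit in the horizon. To tell a declining trajectory from a stable one, a planner must guess one password per stage.

Let $C_1\ge36$ be an absolute constant, fixed in Section 6.2. Put

$$m=\lfloor\delta\tau/C_1\rfloor,\qquad K=\big\lfloor\sqrt{\delta H/(9m)}\big\rfloor,\qquad\zeta=K^{-2}.$$

For large $C_0$ we have $m\ge6$, $K\ge2$ and $m(K-1)=\Omega(\delta\sqrt{\tau H})$.

### 6.1 The MDP

A *room* has a level $i\in\{0,\dots,K-1,\infty\}$, a type $j\in\{0,\dots,K-1\}$, and a password in $A^m$. There are $n_0$ rooms for each combination, and names are assigned to rooms by a uniformly random bijection.

A state consists of a room name and a word over $A$ of length at most $m$. The state with the empty word is the room's *entrance*. An action is *registered* with probability $\delta/m$ at an entrance and with probability $\delta$ elsewhere. If it is not registered, the state stays the same. The action variation is therefore at most $\delta$.

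A visit to a room consists of $m+1$ registered actions, of which the first $m$ are appended to the word. The agent *pays* if the first one is a designated action. The remaining $m$ form its *guess* at the password. On the last registered action, the level changes in two steps.

1. If $j<i$, and either the guess is wrong or $j=i-1$, the level becomes $i'=j$. Otherwise $i'=i$. Here $\infty-1=\infty$.
2. If the agent paid and $i'$ is finite, the level becomes $\infty$ with probability $\theta(i')$, defined below.

The agent then moves to the entrance of a uniformly random room of the resulting level. The reward is $1$ at entrances, and elsewhere it is

$$1-\tfrac12\big(\mathbb 1[\text{paid}]+\zeta\,\mathbb 1[i=0]\big).$$

The duration of a visit is independent of the registered actions and of the next room, and has mean $2m/\delta$. The expected discount $\rho$ over a visit therefore satisfies

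$$\rho\ge1-2m/(\delta H)>1-\zeta/4 .$$

For finite $i$, define

$$B(i)=3-i/K,\qquad L(i)=B(i)+\zeta,\qquad\theta(i)=1-\frac{B(i)-1}{\rho L(i)},$$

and put $B(\infty)=L(\infty)=0$. For finite $i$ we have $L(i)<4$, and hence $\rho L(i)>B(i)$. It follows that $1/3<\theta(i)<1$. Also, $\theta$ is increasing in $i$.

### 6.2 Optimal Policies Mix

Let $u_0$ be half the expected discounted time spent away from the entrance during a visit. Each of the $m$ other states is entered with expected discount at least $\rho\ge1/2$. Its expected discounted holding time is $1/(1-(1-\delta)\gamma)\ge1/(2\delta)$. Thus $u_0\ge m/(8\delta)$.

Measure the shortfall $H-V^*$ in units of $u_0$. We claim that its average over entrances of level $i$ is $L(i)$. It suffices to check the Bellman equation over one visit, with $L$ as the continuation shortfall.

Given a finite $i'$, paying has shortfall $1+\rho(1-\theta(i'))L(i')=B(i')$, whereas not paying has shortfall $\rho L(i')>B(i')$. Given $i'=\infty$, not paying has shortfall $0$. In each case $\zeta$ is added if $i=0$. A correct guess maximizes $i'$, and $B$ is decreasing, so a correct guess is optimal. Averaging over types gives

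$$B(i)+\frac{B(i-1)-B(i)}K=L(i)\qquad(1\le i<K).$$

At level $0$ the average is $\zeta+B(0)=L(0)$, and at level $\infty$ it is $0$. This proves the claim.

By the strict inequalities, every optimal policy pays at finite levels and guesses correctly at level $\infty$. Under such a policy, start at any state, finish the current visit, and make one more. With probability at least $1/3$, independently of the durations, the agent then arrives at a uniformly random entrance of level $\infty$.

The two visits end by time $t_0=\lceil8m/\delta\rceil$ with probability at least $1/2$. The agent remains at the new entrance until time $t_0$ with probability at least $(1-\delta/m)^{t_0}\ge4^{-9}$. Every row of the $t_0$-step kernel thus dominates $4^{-9}/6$ times one fixed distribution.

Consequently total variation contracts by an absolute factor every $t_0$ steps. For a large enough absolute $C_1$, the policy mixes within $C_1m/\delta\le\tau$ steps.

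### 6.3 Counting Calls

*Proof of Theorem 2.* Choose a uniformly random room of level $\infty$ and type $K-1$. Let $s_0$ be a state of this room in which the agent has not paid and has entered the first $m-1$ letters of the password correctly. The last letter $a^*$ is uniform on $A$. When registered, $a^*$ leads to level $\infty$, and every other action leads to level $K-1$. Hence

$$V^*(s_0)-V^{\hat\pi}(s_0)\ge(1-\hat\pi(a^*|s_0))\,\rho\,u_0L(K-1)\ge(1-\hat\pi(a^*|s_0))\,u_0. \tag{14}$$

Fix a planner of cost $Q\le|A|^{m(K-1)}/8$ and let $n_0\to\infty$. Sampling with and without replacement differ by $o(1)$, so up to $o(1)$ in total variation the interaction has the following form. Each exit from a room creates a room with a fresh uniformly random name and an independent uniform type and password. A new room named by the planner itself has an independent uniform level, type and password. The rooms thus form a forest.

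Define a *null experiment* in which every guess in the starting room is treated as wrong. Its output is independent of $a^*$, so it equals $a^*$ with probability at most $1/2$.

Couple the true and null experiments by sharing names, types, passwords, registration coins and the planner's randomness. Use a common uniform variable for each application of step 2. Each room of the null run then has a null level $i$ and a true level $\tilde i$. Both steps are monotone in the level, so $i\le\tilde i$. If the two levels agree in a room, they agree in all of its descendants.

Observations depend on the level only through whether it is $0$. The two runs therefore agree unless the null run creates a room with $i=0<\tilde i$.

Call a room *critical* if $j=i-1$ for its null level $i$. Consider the path from the starting room to a room with $i=0<\tilde i$. The two levels differ at every room after the start. The null level is thus never reset to $\infty$, and it descends from $K-1$ to $0$. A decrease following a wrong guess would send both levels to $j$, making them equal. Hence every decrease is by one, at a critical room, following a correct guess. The path contains $K-1$ such rooms.

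In the null experiment, the password of a critical room is never used: both right and wrong guesses give $i'=j$. These passwords can therefore be drawn after the null run has ended. For any given room of that run, the probability that its path has the required $K-1$ correct guesses is at most $|A|^{-m(K-1)}$.

At most $Q$ rooms are created by exits. For large $n_0$,

$$\Pr[\text{the planner outputs }a^*]\le\tfrac12+Q\,|A|^{-m(K-1)}+o(1)\le\tfrac34 .$$

By (14), some naming and some starting state give loss at least $u_0/4\ge m/(32\delta)=\Omega(\tau)$. Finally, $|A|^{m(K-1)}/8\ge|A|^{m(K-1)/2}$, which proves the theorem for suitable $c_0$ and $C_0$. □

## 7 Related Work

Petrik and Scherrer [2009] and Jiang *et al.* [2016] bound the loss from using a smaller discount factor, and Lefebvre and Durand [2024] extend this analysis to partial observability. Both of our parameters, and the decomposition used for Corollary 1, come from Jiang *et al.* These works do not give bounds on the number of simulator calls needed by arbitrary planners.

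Our planning model is that of Kearns *et al.* [2002]. Later work gives instance-dependent bounds [Grill *et al.*, 2016] and polynomial dependence on accuracy at a fixed discount factor [Beck *et al.*, 2025]. For Lipschitz models, Belomestny [2026a] shows that the exponent is governed by the smaller of the horizon and the dimension, and Belomestny [2026b] determines accuracy exponents under continuity assumptions. Other routes around the exponential cost assume linear features [Yin *et al.*, 2022] or informative random rollouts [Laidlaw *et al.*, 2023]. To our knowledge, no state-independent bound subexponential in $H$, for constant $\epsilon$ and $\tau$, was known under mixing of the optimal policy alone.

Competing with all policies of a given mixing time goes back to Kearns and Singh [2002]. Their bounds grow with $|S|$, as do the sharp span-based bounds of Zurek and Chen [2026]. Span contraction under mixing conditions on all policies is classical [Puterman, 1994]. Goyal and Grand-Clément [2023] obtain a square-root acceleration by momentum for evaluating a policy with a reversible chain. Farias *et al.* [2022] exploit small action variation together with mixing to estimate differences in value, and Proposition 1 is in the same perturbative spirit.

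Several of our tools are borrowed. The operator $\mathcal T$ is the $\kappa$-greedy operator of Efroni *et al.* [2018]. Promised values as state variables appear in dynamic contracting [Spear and Srivastava, 1987] and in aspiration-based planning [Dima *et al.*, 2024]. The potential $\Psi$ resembles the dual objective of maximum causal entropy [Ziebart *et al.*, 2010]. Tilting is related to multiplicative-weights apprenticeship learning [Syed and Schapire, 2007], and measuring progress under a comparator's stationary distribution follows Even-Dar *et al.* [2009]. What is new here is the extension step, the bound on tilts over an entire schedule, and the matching lower bound.

## 8 Conclusions

Mixing of the optimal policy and small action variation reduce the cost of planning by an amount that can be stated exactly, up to logarithmic factors in the exponent. For $C_0/\delta\le\tau\le H$, that exponent is $\delta\sqrt{\tau H}$. The saving due to mixing comes from reducing the nesting of simulations while keeping rollouts long.

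The planner establishes a complexity bound and is not practical as it stands, because its logarithmic factors and constants are large. Three questions remain open: the correct logarithmic factor in the exponent, the behavior for $1/8<\delta\tau<C_0$, and whether polynomial cost is attainable below that range.

## A Proofs

### A.1 Proof of Lemma 1

We may assume $\kappa\le H$. Regard each distribution $\nu$ on $A$ as an action, with reward $\sum_a\nu(a)g(s,a)+\lambda\,\mathrm{Ent}(\nu)$. The action variation is still at most $\delta$. Let $\mathcal B^\sigma$ and $\mathcal B$ be the policy and optimality Bellman operators of this problem, and let $\sigma^*$ be optimal.

Set $U_0=0$ and fix an inverse-polynomial $\alpha'$. Given an oracle for $U_i$, define a policy $\sigma$ as follows. At state $s$, estimate $g(s,a)+\beta PU_i(s,a)$ for every $a$, and choose the best $\nu$ for these estimates. The sampling randomness is part of the policy. Polynomially many samples ensure $\mathcal B^\sigma U_i\ge\mathcal BU_i-\alpha'$.

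Put $f=U-\mathcal B^\sigma U\ge0$. Then

$$f=(\mathcal B^{\sigma^*}U_i-\mathcal B^\sigma U_i)+\beta(P^{\sigma^*}-P^\sigma)(U-U_i)\le\alpha'+\beta\delta\,\mathrm{sp}(U-U_i).$$

Since $U-U^\sigma=(I-\beta P^\sigma)^{-1}f$,

$$\mathrm{sp}(U-U^\sigma)\le\tfrac12\mathrm{sp}(U-U_i)+H\alpha',\qquad\|U-U^\sigma\|_\infty\le H\big(\alpha'+\mathrm{sp}(U-U_i)\big).$$

Let $U_{i+1}$ be the expected return of $\sigma$, truncated after $O(H\log\Lambda)$ steps so that $\|U_{i+1}-U^\sigma\|_\infty\le\alpha'$. One rollout is an oracle for $U_{i+1}$. Its output has a polynomial bound independent of $i$, and it uses polynomially many simulator calls and runs of the oracles for $U_i$ and $g$.

After $O(\log\Lambda)$ rounds, $\mathrm{sp}(U-U_i)\le7H\alpha'$. The next policy has value within $8H^2\alpha'$ of $U$, and its rollouts estimate that value. Averaging its random choice of $\nu$ gives an ordinary policy with the same action law and, by concavity of entropy, at least the same value. Take $\alpha'=\alpha/(16H^2)$.

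Each round multiplies the cost by a fixed polynomial, so the total is $\exp(O(\log^2\Lambda))$. □

### A.2 Proof of Lemma 4

By (8), $V\le V^*+2hD\Delta\le H+1$. Also $V\ge-D\Delta\ge-1$. Hence $0\le\xi\le H+1$ and $|W|\le D(H+2)/\Delta$. These polynomial bounds are the same at every stage, and we clip the estimators accordingly.

It suffices to estimate the right side of each assignment. Backups are covered by Lemma 1. The other assignments are functions, with polynomial Lipschitz constants, of polynomially many values of $V$, $W$ and $d$. It remains to estimate $d$.

*Estimating $U_y$.* By (5), $|y(x)|\le H/\Delta^2$, so consider $y$ in this range. The value $\omega_y(s')$ is 1-Lipschitz in $W(s',\cdot)$ for the maximum norm. We can therefore estimate it, and build an oracle for a function within any inverse-polynomial $\alpha$ of $yR+bP\omega_y$. Such a change in rewards changes $U_y$ by at most $H\alpha$. Lemma 1 now estimates $U_y$.

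*Estimating $y(x)$.* On the stated range, the objective in (4) is $2H$-Lipschitz and $\Delta^2$-strongly convex. Minimizing its estimates over a grid of polynomial size therefore estimates $y(x)$. By (5), this also estimates $\mathrm{err}(x)$.

*Sampling from $p$.* The exponents defining $\sigma_y$ and $q_y$ in (3) can be estimated and have polynomial Lipschitz constants in $y$. We can thus sample each action, and the final promise, within any inverse-polynomial total variation distance. Truncating the segment after $O(H\log\Lambda)$ steps and coupling the successive draws gives the same guarantee for $p(x,\cdot)$. Sampling then estimates $p\xi(x)$, and hence $\chi(x)$.

*Estimating $d$.* Simulate the experiment following (6), truncated after $O(w\log\Lambda)$ moves. The error in its success probability is at most the truncation probability plus the sum of the errors of the individual draws. Polynomially many repetitions therefore estimate $d(x)$.

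These steps form a fixed number of nested procedures. Each uses polynomially many runs of the ones before it and requires only inverse-polynomial accuracy from them. Altogether they invoke Lemma 1 polynomially many times, which gives the stated cost. □

### A.3 Proof of Corollary 1

Apply Theorem 1 with $\gamma=\min\{\gamma_{\rm eval},\,1-\eta/(3\tau)\}$ and $\epsilon=\eta$. Then $H\le3\tau/\eta$, which gives the cost. If $\gamma=\gamma_{\rm eval}$, the guarantee is immediate.

Otherwise, use the identity from the proof of Theorem 1 of Jiang *et al.* [2016]:

$$V^\sigma_{\gamma_{\rm eval}}=V^\sigma_\gamma+(\gamma_{\rm eval}-\gamma)\sum_{t\ge1}\gamma_{\rm eval}^{t-1}(P^\sigma)^tV^\sigma_\gamma .$$

It expresses $(1-\gamma_{\rm eval})V^\sigma_{\gamma_{\rm eval}}(s)$ as a convex combination of the entries of $(1-\gamma)V^\sigma_\gamma$. For a $\tau$-mixing policy, $\mathrm{sp}(V^\pi_\gamma)\le\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. Therefore

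$$(1-\gamma_{\rm eval})\big(V^\pi_{\gamma_{\rm eval}}-V^{\hat\pi}_{\gamma_{\rm eval}}\big)\le(1-\gamma)\big(\max V^\pi_\gamma-\min V^{\hat\pi}_\gamma\big)\le(1-\gamma)(2\tau+\eta)\le\eta .\qquad\square$$

### A.4 Proof of Claim 1

Modify the MDP of Section 6 by taking $K=\lfloor\delta H/(9m)\rfloor$ and $\zeta=1/K$, and by replacing step 1 with the following rule. A finite level $i$ becomes $\max\{i-1,0\}$. Level $\infty$ is kept after a correct guess and otherwise becomes $K-1$. Define $B$, $L$ and $\theta$ by the same formulas.

We still have $\rho>1-\zeta/4$. Moreover, $B(i-1)=L(i)$ for $1\le i<K$, and $\zeta+B(0)=L(0)$. The verification of optimality and mixing in Section 6.2, and inequality (14), therefore hold as before.

In both the true and null experiments, every room of level $0$ is more than $(K-1)(m+1)=\Omega(\delta H)$ transitions from $s_0$. For small enough $c_0$, a planner of depth $c_0\delta H$ queries no such room. As $n_0\to\infty$, it outputs $a^*$ with probability at most $1/2+o(1)$. By (14), its loss on some instance is $\Omega(\tau)$. □
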